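# Coordinatewise Truncation in Low-rank Matrix Bandits with Heavy-tailed Rewards: A Counterexample and the Exact Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank matrix bandit with heavy-tailed rewards (LowHTR), the unknown parameter is a $d\times d$ matrix of rank $r$ and the noise has only a finite $(1+\delta)$ moment. The LOTUS algorithm of Kang, Hsieh and Lee, like the TOFU algorithm of Shao et al. on which it builds, whitens its observations and truncates them one coordinate at a time. The leading term of its stated regret is $\tilde O(d^{3/2}r^{1/2}T^{1/(1+\delta)})$. We determine what this technique can achieve. Over all odd coordinatewise influence functions and all confidence radii, the best high-probability regret of the exploitation stage is
$$\tilde\Theta\big(d^{1+\frac{2\delta}{3+3\delta}}\,r\,T^{\frac1{1+\delta}}\big).$$
This is polynomially better than the stated bound for ranks polynomially below $d^{(3-\delta)/(3+3\delta)}$, and worse for ranks above it. In the latter range the published guarantees are false. The exploitation stage, and TOFU itself, suffer linear regret on an instance with deterministic arm sets and i.i.d. symmetric noise. For every $\delta<1$, LOTUS can miss its stated exponent of $T$. We also show that a random rotation before truncation repairs the method.

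## 1 Introduction

Linear bandits model sequential decisions made with side information. In the low-rank matrix bandit [JWWN19], an arm is a $d\times d$ matrix, and its mean reward is its inner product with an unknown matrix of rank $r$. Since sub-Gaussian noise is unrealistic in many applications, Kang, Hsieh and Lee [KHL24] introduced LowHTR, where only a $(1+\delta)$ moment is bounded.

Their algorithm LOTUS estimates the singular subspaces and then calls LowTO. This is a linear bandit algorithm in $p=d^2$ coordinates, of which $k=2dr-r^2$ carry almost all the signal. The stated regret of LowTO, $\tilde O(\sqrt{kp}\,T^{1/(1+\delta)})$, is the leading term of their main theorem when $\delta<1$.

The ambient dimension $p$ appears because LowTO, following TOFU [SYKL18], truncates each whitened coordinate separately. We ask how much of this factor a better threshold, or a better influence function, can remove. The answer is governed by an effect that the published analyses omit: the whitening matrix depends on arms that were chosen after the rewards were seen.

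Put $\nu_\delta=\frac{3-\delta}{3+3\delta}$. Our contributions are as follows.

(1) We prove a confidence bound for the truncated estimator that is valid for adaptively chosen arms. With a retuned threshold it gives regret $\tilde O(k\,p^{\delta/(3+3\delta)}T^{1/(1+\delta)})$. This improves the stated bound when $r\ll d^{\nu_\delta}$.

(2) We prove a matching lower bound for every odd coordinatewise influence function and every confidence radius. For ordinary linear bandits with finite variance, the exact rate of this family is $p^{7/6}\sqrt T$ rather than $p\sqrt T$.

(3) We give counterexamples to Lemma 4 and Theorem 3 of [SYKL18] and, for $r\gg d^{\nu_\delta}$, to Theorems 4.2 and 4.3 of [KHL24]. For instance, at $\delta=1/2$ the regret of LOTUS can have exponent arbitrarily close to $13/15$, against the stated $2/3$.

(4) We show that truncating in a fresh random basis gives regret $\tilde O(kT^{1/(1+\delta)})$ at every rank.

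**Notations:** We write $a=1+\delta$ and $\gamma=\frac1a-\frac12$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. Matrix square roots are symmetric. Scalar functions act on vectors entrywise. Unless stated otherwise, $c$ and $C$ are positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L=2\log(5pT/\epsilon)$, where $\epsilon$ is the failure probability.

## 2 Related Work

**Bandits under heavy tails.** The subject begins with [BCL13] for finitely many arms and [MY16] for linear rewards. Shao et al. [SYKL18] introduced TOFU with a stated regret of $\tilde O(pT^{1/a})$. Its truncation was carried over to kernel bandits in [CG19], and its bound is still used as a benchmark [TSJ25].

Other estimators attain $\tilde O(pT^{1/a})$ by weighting or truncating each sample according to its leverage on arrival [HZWY23, XWWYZ23]. On a fixed arm set, elimination gives $\tilde O(p^{(1+3\delta)/(2a)}T^{1/a})$ [TSJ25]. Our counterexamples do not affect these three results. We borrow the leverage-based split of the samples for our analysis.

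**Low-rank matrix bandits.** The two-stage design and the two-level regularizer come from [JWWN19]. They were developed for sub-Gaussian noise in [LMT21, KHL22, JZJ24] and for heavy tails in [KHL24], which is the closest work to ours.

**Estimation from adaptive data.** Fixed-design bounds for a single direction can fail under adaptive sampling [Lat23]. For least squares the ellipsoidal bound nevertheless survives [APS11]. We show that for coordinatewise truncation the ellipsoidal bound fails too.

Hamidi and Bayati [HB20] let Thompson sampling bias its own estimate in many independent blocks, and then offer it a zero arm that it never leaves. Our construction follows that outline, with a different source of bias. LinUCB without valid confidence sets is studied in [BAJC26]. We know of no earlier counterexample to TOFU.

## 3 Preliminaries

In round $t\le T$ the agent picks $x_t\in\mathcal X_t\subset\mathbb R^p$ and observes $y_t=\langle x_t,\theta\rangle+\eta_t$. The regret is $R_T=\sum_t\max_{x\in\mathcal X_t}\langle x-x_t,\theta\rangle$. Let $\mathbb E_t$ denote expectation given the past and $x_t$.

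**Assumption 3.1.** All arms satisfy $\|x\|\le1$. The parameter satisfies $\|\theta\|\le1$ and $\|\theta_{k+1:p}\|\le S_\perp$. The noise satisfies $\mathbb E_t\eta_t=0$ and $\mathbb E_t|\eta_t|^a\le1$, where $\delta\in(0,1]$.

It follows that $\mathbb E_t|y_t|^a\le2^a\le4$. We assume $\sqrt p\le k\le p$ and $T\ge2k$. The case $k=p$ is the ordinary linear bandit.

In LowHTR, $x$ lists the entries of the arm in the estimated singular bases. The top $r$ rows come first, followed by the rest of the first $r$ columns. In particular, a vector supported on the first $k/2$ coordinates is a matrix of rank at most $r$.

We use the regularizer of [KHL24] with $\lambda_0=1$:
$$\Lambda=\operatorname{diag}(I_k,\lambda_\perp I_{p-k}),\qquad \lambda_\perp=\frac{T}{k\log(1+T/k)},\qquad M_t=\Lambda+\sum_{j\le t}x_jx_j^\top .$$

**Definition 3.2.** A *coordinatewise rule* is a deterministic sequence of odd functions $\psi_t:\mathbb R\to\mathbb R$ and radii $\beta_t>0$. At time $t$, meaning after $t$ observations, it computes
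$$\hat\theta_t=M_t^{-1/2}\sum_{j\le t}\psi_t\big(M_t^{-1/2}x_jy_j\big)$$
and pulls an arm maximizing the index $U_t(x)=\langle x,\hat\theta_t\rangle+\beta_t\|x\|_{M_t^{-1}}$.

The sequences may depend on $p,k,T,\delta,\epsilon$ in any way. The definition covers clipping, Catoni-type influence functions and plain ridge regression. Note that $U_t$ is subadditive and positively homogeneous.

LowTO and TOFU use *hard truncation*,
$$\psi_t(z)=z\,\mathbf 1\{|z|\le h_t\},\qquad h_t=\kappa t^\gamma .$$
The published tuning of LowTO is
$$\kappa=2\log(2p/\epsilon)^{-1/a},\qquad \beta_t=8\sqrt p\,\log(2p/\epsilon)^{\delta/a}\,t^\gamma+1+\sqrt{\lambda_\perp}S_\perp. \tag{1}$$
TOFU is the case $k=p$, up to the arguments of the logarithms. The pseudocode in [KHL24] omits the absolute value that its proof uses. Theorem 5.1 below holds under either reading.

## 4 Methods

In this section LowTO starts with an empty history buffer.

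### 4.1 Estimation with Adaptively Chosen Arms

The published proofs apply a martingale Bernstein inequality to each coordinate of $M_t^{1/2}\hat\theta_t$. This is valid for a design fixed in advance. In a bandit, the weight $M_t^{-1/2}x_j$ depends on later arms and therefore on $y_j$, so the centered summands are not martingale differences.

To state the correct bound, define
$$G(\kappa)=\max\big\{1,\ (k/\kappa^2)^{\frac a{a+2}},\ \kappa^{-a}\big\},\qquad \mathcal B(\kappa)=\sqrt p\,\kappa+\sqrt k\,G(\kappa)^{\delta/a}.$$
When $\kappa\ge k^{-1/a}$, the middle entry of the maximum is at least the last entry and at most $k$.

**Theorem 4.1.** *Let the arms be chosen by any non-anticipating rule. With probability at least $1-\epsilon$, hard truncation with any $\kappa>0$ satisfies, for all $t\le T$,*
$$\|\hat\theta_t-\theta\|_{M_t}\le37L\,\mathcal B(\kappa)\,t^\gamma+\|\theta\|_\Lambda .$$

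The term $\sqrt p\,\kappa$ is the effect of one outlier that passes the threshold in every coordinate. The other term is the effect of $G(\kappa)$ outliers whose truncation errors all point the same way. The proof is in Appendix A.

### 4.2 LowTO with a Retuned Threshold

The two terms balance at $\kappa_*=\sqrt k\,p^{-(3+\delta)/(6a)}$. At this value $G(\kappa_*)=p^{1/3}$ and $\mathcal B(\kappa_*)=2\sqrt k\,p^{\delta/(3a)}$.

**Theorem 4.2.** *Use hard truncation with $\beta_t=37L\mathcal B(\kappa)t^\gamma+1+\sqrt{\lambda_\perp}S_\perp$. With probability at least $1-\epsilon$,*
$$R_T=\tilde O\big(\sqrt k\,\mathcal B(\kappa)\,T^{1/a}+S_\perp T\big).$$
*For $\kappa=\kappa_*$ the first term is $\tilde O(k\,p^{\delta/(3a)}T^{1/a})$.*

For the published threshold, $\mathcal B(\kappa)=\tilde\Theta(\sqrt p+k^{\frac12+\frac\delta{3+\delta}})$. The first term dominates exactly when $r\lesssim d^{\nu_\delta}$. In that range Theorem 4.2 supplies a proof of the order stated in [KHL24], and the choice $\kappa_*$ improves on it.

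### 4.3 LowTO with a Random Rotation

At each time, draw a fresh Haar orthogonal matrix $O_t$ and use
$$\hat\theta_t=M_t^{-1/2}O_t^\top\sum_{j\le t}\psi_t\big(O_tM_t^{-1/2}x_jy_j\big).$$

**Theorem 4.3.** *Use hard truncation with $\kappa=\sqrt{k/p}$ and $\beta_t=65L^2\sqrt k\,t^\gamma+1+\sqrt{\lambda_\perp}S_\perp$. With probability at least $1-\epsilon$, this variant has $R_T=\tilde O(kT^{1/a}+S_\perp T)$.*

Theorems 4.2 and 4.3 are proved in Appendix B. Both apply to each batch of LOTUS if LowTO is restarted there with an empty buffer. The coefficient $d^{3/2}r^{1/2}$ then becomes $d^{1+2\delta/(3a)}r$ and $dr$, respectively.

## 5 Lower Bounds

Call an instance *plain* if its arm sets are finite and fixed in advance, its noise is i.i.d., and $\theta$ is supported on the first $k/2$ coordinates. On a plain instance $S_\perp=0$, and all adaptivity comes from the agent. In the next two theorems $T$ is a multiple of $4$.

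**Theorem 5.1.** *Let $k\ge C$ and $T\ge k^2$. Use hard truncation with $2k^{-1/2}\le\kappa\le1$ and any radii*
$$\beta_t\le c\,k^{\frac12+\frac{\delta}{3+\delta}}\,T^\gamma .$$
*Then there is a plain instance with symmetric noise on which $\mathbb P(R_T\ge T/4)\ge0.9$.*

The published radius is at most $9\sqrt{pL}\,T^\gamma$. Hence, for fixed $\epsilon$, large dimension and any polynomial horizon $T\ge k^2$, TOFU has linear regret for every $\delta\in(0,1]$. The same holds for LowTO when $r\ge d^\nu$ with $\nu>\nu_\delta$.

The construction, given in Appendix C, offers the agent groups of arms with equal bonuses. In each group the agent selects the arm that happened to receive an outlier. These selections rotate $M_t^{-1/2}$ so that the outliers land on one small set of coordinates. Truncation there creates a large negative estimate for the optimal arm, although that arm is orthogonal to every arm pulled so far.

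The next theorem shows that no change of influence function or radius beats Theorem 4.2.

**Theorem 5.2.** *Let $p\ge C$ and $T\ge k^{a/\delta}p^{1/3}$. For every coordinatewise rule there is a plain instance on which*
$$\mathbb P\left(R_T\ge\frac{c\,k\,p^{\delta/(3a)}\,T^{1/a}}{\log T}\right)\ge p^{-2}.$$

The condition on $T$ says exactly that $kp^{\delta/(3a)}T^{1/a}\le T$. Thus, for any $\epsilon<p^{-2}$, the best regret that a coordinatewise rule can guarantee with probability $1-\epsilon$ is $\tilde\Theta(kp^{\delta/(3a)}T^{1/a})$ when $S_\perp=0$. The proof is in Appendix D.

LOTUS additionally assumes that every arm set supports a sub-Gaussian sampling distribution with covariance of order $I/d^2$. The forced exploration that this permits does not restore its guarantee.

**Theorem 5.3.** *Fix $\delta\in(0,1)$, $\nu\in(\nu_\delta,1)$ and $\epsilon\in(0,1/2)$. There are $K_0$ and $C_\delta$, depending only on $\delta$, such that the following holds for each $K\ge K_0$ and all large $d$. There are a horizon $T\asymp d^K$ and an instance of rank $\lceil d^\nu\rceil$, satisfying Assumptions 3.1 and 3.2 of [KHL24], on which LOTUS with its published parameters has*
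$$R_T\ge d^{-C_\delta}\,T^{\frac1{1+\delta}+\frac{\delta}{1+3\delta}}$$
*with probability at least $0.9$. The arm sets and the conditional noise laws of this instance depend on the history.*

Theorem 4.3 of [KHL24] asserts $R_T\le d^{O(1)}T^{1/(1+\delta)}$, so it fails for large $K$. The proof is in Appendix E.

## 6 Conclusions

The best regret attainable by coordinatewise truncation is $\tilde\Theta(kp^{\delta/(3a)}T^{1/a})$. Below the rank $d^{\nu_\delta}$, this is exactly how far the bound for LowTO can be improved within its family. Above that rank the published bound is false and no tuning attains it, while a random rotation does better at every rank.

**Limitations:** Our lower bounds concern a family of algorithms with the published regularizer, not the minimax regret of LowHTR. They are asymptotic in the dimension and say nothing about small simulations. They use changing arm sets, and we leave open whether the published regret holds on a single fixed arm set.

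# Appendix

## A Analysis of Theorem 4.1

### A.1 Preliminaries

Fix $1\le t\le T$ and put $\epsilon'=\epsilon/(5T)$, so that $\log((p+t)/\epsilon')\le L$. Write
$$u_j=M_t^{-1/2}x_j,\qquad z_j=M_j^{-1/2}x_j,\qquad \ell_j=\|z_j\|^2 .$$
Unlike $u_j$, the vector $z_j$ is known before $y_j$. We have $\|u_j\|^2\le\ell_j=1-\det M_{j-1}/\det M_j$. Hadamard's inequality gives
$$\sum_{j\le t}\ell_j\le\log\frac{\det M_t}{\det\Lambda}\le k\log(1+T/k)+\frac T{\lambda_\perp}\le kL. \tag{2}$$

We also use a standard consequence of $e^x\le1+2x$ on $[0,1]$. If $0\le Z_j\le b$ are adapted, then with probability at least $1-\epsilon'$,
$$\sum_{j\le t} Z_j\le2\sum_{j\le t}\mathbb E_jZ_j+bL. \tag{3}$$

Inequalities like part (i) below arise in online row sampling [CMP16], and part (ii) is a variant of a bound in [ZG22]. We prove both by the trace-exponential method of [AW02].

**Lemma A.1.** *Let $\xi_j$ be adapted, with $\mathbb E_j\xi_j^2\le\sigma^2$ and $\xi_j^2\ell_j\le\rho^2$. Each of the following holds with probability at least $1-\epsilon'$:*

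(i) $\big\|\sum_{j\le t}\xi_j^2u_ju_j^\top\big\|\le2\sigma^2+\rho^2L$;

(ii) $\big\|\sum_{j\le t}(\xi_j-\mathbb E_j\xi_j)u_j\big\|\le\sigma^2kL/(2\rho)+2\rho L$.

*Proof.* Let $K_j=M_j^{-1/2}M_{j-1}^{1/2}$. Then $K_jK_j^\top=I-z_jz_j^\top$, so $K_j$ is a contraction.

(i) Let $W_j=\rho^{-2}M_j^{-1/2}\big[\sum_{i\le j}(\xi_i^2-2\sigma^2)x_ix_i^\top\big]M_j^{-1/2}$. Then
$$W_j=K_jW_{j-1}K_j^\top+D_j,\qquad D_j=\rho^{-2}(\xi_j^2-2\sigma^2)z_jz_j^\top .$$
The inequality $e^x\le1+2x$ gives $\mathbb E_je^{D_j}\preceq I$. By the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$,
$$\mathbb E_j\operatorname{tr}e^{W_j}\le\operatorname{tr}\exp(K_jW_{j-1}K_j^\top).$$

For symmetric $W$ and $\|w\|\le1$, Jensen's inequality gives $\exp(w^\top Ww)\le w^\top e^Ww+1-\|w\|^2$. Apply this to $w=K_j^\top q$, where $q$ runs over an orthonormal eigenbasis of $K_jW_{j-1}K_j^\top$. Summing over $q$ yields
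$$\operatorname{tr}\exp(K_jW_{j-1}K_j^\top)\le\operatorname{tr}e^{W_{j-1}}+\ell_j .$$
Hence $\mathbb E\operatorname{tr}e^{W_t}\le p+t$. By Markov's inequality, $W_t\preceq LI$ with probability at least $1-\epsilon'$. The claim follows because $\sum_ju_ju_j^\top\preceq I$.

(ii) Let $\tilde\xi_j=(\xi_j-\mathbb E_j\xi_j)/(2\rho)$ and $\omega_j=M_j^{-1/2}\sum_{i\le j}\tilde\xi_ix_i$, so that $\omega_j=K_j\omega_{j-1}+\tilde\xi_jz_j$. Put
$$F(\omega)=\operatorname{tr}\exp\begin{pmatrix}0&\omega^\top\\ \omega&0\end{pmatrix}=2\cosh\|\omega\|+p-1 .$$
Since $|\tilde\xi_j|\|z_j\|\le1$, we have $\mathbb E_je^{\pm\tilde\xi_j\|z_j\|}\le e^{\sigma^2\ell_j/(4\rho^2)}$. Golden–Thompson and $F(K_j\omega)\le F(\omega)$ then show that
$$F(\omega_j)\exp\Big(-\frac{\sigma^2}{4\rho^2}\sum_{i\le j}\ell_i\Big)$$
is a supermartingale starting at $p+1$. Markov's inequality and (2) finish the proof. ∎

### A.2 Proof of Theorem 4.1

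Write $G=G(\kappa)$, $h=h_t$ and $\rho=\sqrt k\,t^\gamma G^{-1/a}$. The definition of $G$ gives
$$\rho^2\le Gh^2,\qquad \rho^2\le kh^2. \tag{4}$$

Let $q_j=(\ell_j+k/t)^{1/2}$. By (2) and Hölder's inequality,
$$\sum_jq_j^a\le t^{1-a/2}(2kL)^{a/2}\le2LG\rho^a .$$
Call sample $j$ *large* if $q_j|y_j|>\rho$. Let $\xi_j=0$ for large samples and $\xi_j=y_j$ otherwise. Then $\xi_j^2\ell_j\le\rho^2$, and
$$\mathbb E_j\xi_j^2\le4\big(\rho\sqrt{t/k}\big)^{2-a}=\frac{4G\rho^2}k=:\sigma^2,\qquad \sum_jq_j\mathbb E_j|y_j-\xi_j|\le\frac{4}{\rho^{\delta}}\sum_jq_j^a\le8LG\rho. \tag{5}$$

Decompose $M_t^{1/2}(\hat\theta_t-\theta)=A_1+A_2+A_3-A_4-M_t^{-1/2}\Lambda\theta$, where
$$A_1=\sum_{j\text{ large}}\psi_t(u_jy_j),\qquad A_2=\sum_j\big(\psi_t(u_j\xi_j)-u_j\xi_j\big),$$
$$A_3=\sum_j(\xi_j-\mathbb E_j\xi_j)u_j,\qquad A_4=\sum_ju_j\,\mathbb E_j(y_j-\xi_j).$$
The term $M_t^{-1/2}\Lambda\theta$ has norm at most $\|\theta\|_\Lambda$. By (5), $\|A_4\|\le8LG\rho$. By Lemma A.1(ii), $\|A_3\|\le4LG\rho$. Applying (3) to $Z_j=\min\{q_j|y_j-\xi_j|,\sqrt p\,h\}$ gives $\|A_1\|\le16LG\rho+L\sqrt p\,h$.

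For $A_2$, let $Q=\sum_j\xi_j^2u_ju_j^\top$. Since $|\psi_t(z)-z|\le z^2/h$,
$$\|A_2\|^2\le h^{-2}\sum_iQ_{ii}^2\le h^{-2}\|Q\|\operatorname{tr}Q. \tag{6}$$
Applying (3) to $Z_j=\xi_j^2\ell_j$ gives $\operatorname{tr}Q\le9LG\rho^2$. Lemma A.1(i) and (4) give $\|Q\|\le9LGh^2$. Hence $\|A_2\|\le9LG\rho$.

The four bounds sum to $37LG\rho+L\sqrt p\,h\le37L\mathcal B(\kappa)t^\gamma$. A union bound over four events for each $t$ completes the proof. ∎

## B Proofs of Theorems 4.2 and 4.3

Suppose that $\|\hat\theta_t-\theta\|_{M_t}\le\beta_t$ for all $t$. By optimism, the regret in round $t$ is at most $2\beta_T\|x_t\|_{M_{t-1}^{-1}}$. Since $\Lambda\succeq I$, we have $\|x_t\|^2_{M_{t-1}^{-1}}\le2\ell_t$. So (2) gives $R_T\le2\beta_T\sqrt{2kLT}$. Together with Theorem 4.1 and $\|\theta\|_\Lambda\le1+\sqrt{\lambda_\perp}S_\perp$, this proves Theorem 4.2.

For Theorem 4.3, repeat Appendix A.2 with $G=1$ and with the map $z\mapsto O_t^\top\psi_t(O_tz)$ in place of $\psi_t$. Now $\rho=\sqrt k\,t^\gamma=\sqrt p\,h$. The bounds on $A_1,A_3,A_4$ and $\operatorname{tr}Q$ did not use (4), so they are unchanged.

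In (6), $Q$ is replaced by $O_tQO_t^\top$, and $O_t$ is independent of $Q$. The squared inner product of a row of $O_t$ with a unit eigenvector of $Q$ exceeds $4L/p$ with probability at most $2e^{-2L}$. Hence, with probability at least $1-\epsilon'$, every diagonal entry of $O_tQO_t^\top$ is at most $4L\operatorname{tr}Q/p$. This gives $\|A_2\|\le36L^2\rho$. The four bounds sum to at most $65L^2\rho$, and the regret bound follows as above. ∎

## C Analysis of Theorem 5.1

### C.1 Preliminaries

We measure the nonlinearity of $\psi_t$ at scale $s>0$ by
$$\phi_t(s)=\frac{2\psi_t(s)-\psi_t(2s)}{s}.$$

**Lemma C.1.** *Let $g$ be a power of $3$ and let $v=(3g)^{-1/2}(1,\dots,1)\in\mathbb R^{3g}$. There are orthonormal vectors $w_1,\dots,w_g$, orthogonal to $v$, such that each $\sqrt{6g}\,w_b$ has $g$ entries equal to $2$ and $2g$ entries equal to $-1$. For every odd $\psi$ and real $s$,*
$$\psi\big(s\sqrt{6g}\,w_b\big)=\frac{\psi(2s)+\psi(s)}3\sqrt{6g}\,w_b-\big(2\psi(s)-\psi(2s)\big)\sqrt{g/3}\;v. \tag{7}$$

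*Proof.* Let $g=3^m$. Index the vectors by $b\in\mathbb F_3^m$ and the coordinates by $(z_0,z)\in\mathbb F_3\times\mathbb F_3^m$. Set
$$\sqrt{6g}\,w_b(z_0,z)=2\cos\big(2\pi(z_0+\langle b,z\rangle)/3\big).$$
The characters indexed by $\pm(1,b)$ are distinct and nontrivial, which gives the orthogonality. Identity (7) is checked on the two entry values. ∎

From now on, $n$ is the power of $3$ with $k/36<n\le k/12$. To *force* an arm means to offer it alone. In Appendices C and D, every unspecified round offers only the zero arm, which changes neither $M_t$ nor the sum defining $\hat\theta_t$.

**Lemma C.2.** *There are absolute constants $c_0>0$ and $C_0>1$ with the following property. Let $T\ge k^2$ and $s=\kappa T^\gamma$, where $\kappa\ge k^{-1/a}$ and $G(\kappa)\ge C_0$. Let $\mathcal T\subseteq[T/2,T)$ be a set of at least $2k$ times. Suppose that every $t\in\mathcal T$ satisfies*

(i) $\psi_t(2^{-i}s)>0$ *for all integers* $0\le i\le\frac12\log_2k$;

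(ii) $\beta_t<c_0\,\phi_t(s)\sqrt k\,G(\kappa)^{\delta/a}T^\gamma$.

*Then some plain instance with symmetric noise has $\mathbb P(R_T\ge|\mathcal T|/2)\ge0.9$.*

*Proof.* Here $G=G(\kappa)=(k/\kappa^2)^{a/(a+2)}\le k$. Let $g$ be the largest power of $3$ that is at most $c_1G$, for a small absolute constant $c_1$.

**Vectors.** By Lemma C.1, place $w_1,\dots,w_g$ and $v$ on the first $3g$ coordinates. Place a second such family $f_1,\dots,f_n$ on the next $3n$ coordinates. Split the $f_i$ into $g$ groups of equal size, and let $\theta=v$.

For $0\le\chi\le1/2$, consider
$$\Gamma_\chi=\begin{pmatrix}2+\chi&-\chi\\-\chi&1+\chi\end{pmatrix}.$$
The off-diagonal entry of $\Gamma_\chi^{-1/2}$ is
$$\alpha=\frac{\chi}{\sqrt{2+3\chi}\,\sqrt{3+2\chi+2\sqrt{2+3\chi}}}.$$
It is continuous in $\chi$, vanishes at $\chi=0$, and exceeds $1/12$ at $\chi=1/2$. Choose $\chi$ so that $\alpha\in[1/24,1/12]$ and $\alpha^{-1}\sqrt{g/(2n)}=2^{-i_0}$ for an integer $i_0$. For small $c_1$ we have $1\le i_0\le\frac12\log_2k$.

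**Noise.** Put
$$N=\lfloor T/(2n)\rfloor,\qquad H=s\sqrt{6gN}/\alpha,\qquad \pi_0=g/(nN).$$
The noise equals $H$ or $-H$ with probability $\pi_0/2$ each, and is zero otherwise. We call a nonzero value a *spike*. Since $\pi_0\le4g/T$ and $N\le18T/k$,
$$\mathbb E|\eta|^a=\pi_0H^a\le C g^{1+a/2}(\kappa^2/k)^{a/2}=C(g/G)^{1+a/2}\le1. \tag{8}$$

**Arm sets.** There are three stages.

1. In the first $nN\le T/2$ rounds, force each $f_i/\sqrt N$ exactly $N$ times.
2. At the $b$-th time of $\mathcal T$, for $b\le g$, offer $\{\sqrt\chi(\varsigma f_i-w_b):\varsigma=\pm1,\ i\text{ in group }b\}$.
3. At the remaining times of $\mathcal T$, offer $\{0,v\}$.

All arms in the first two stages have mean zero. Let $Y_i$ be the sum of the stage 1 rewards of $f_i/\sqrt N$, divided by $H$.

Independently, each group receives exactly one spike with probability at least $1/e$. By Hoeffding's inequality, at least $g/4$ groups do so with probability at least $1-e^{-g/40}$. A spike occurs in stage 2 with probability at most $g\pi_0\le4c_1^2$. So, with probability at least $0.9$, stage 2 has no spike and
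$$\sum_{b}\max_{i\text{ in group }b}|Y_i|\ge g/4 .$$
We work on this event.

**The choices in stage 2.** Suppose that group $b$ is offered at time $t$. Its vectors satisfy $M_tf_i=2f_i$ and $M_tw_b=w_b$, so all the offered arms have the same bonus.

Every whitened spike $M_t^{-1/2}x_jy_j$ is a multiple of its own $f_{i'}$ plus a multiple of its own $w_{b'}$. By (7), its image under $\psi_t$ is orthogonal to every other $f_i$. A whitened spike of group $b$ equals $\pm s'\sqrt{6n}f_i$, where $s'=H/\sqrt{12nN}=2^{-i_0}s$. Thus, for $i$ in group $b$,
$$\langle f_i,\hat\theta_t\rangle=\sqrt{n/3}\,\big(\psi_t(2s')+\psi_t(s')\big)\,Y_i .$$
The coefficient of $Y_i$ is positive by (i). Whatever its radius, the agent therefore chooses a pair $(\varsigma,i)$ with $\varsigma Y_i=\max_{i'\text{ in group }b}|Y_{i'}|$.

**The estimate in stage 3.** For the chosen pair of group $b$, the plane with basis $(\varsigma f_i,w_b)$ is invariant under $M_t$, and $M_t$ acts on it as $\Gamma_\chi$. On the first $3g$ coordinates, a spike $\pm H$ of the chosen arm therefore whitens to
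$$\pm\varsigma\,\frac{\alpha H}{\sqrt N}\,w_b=\pm\varsigma\, s\sqrt{6g}\,w_b .$$
The spikes of the other arms vanish on those coordinates. As long as $v$ has not been pulled, $M_tv=v$, and (7) gives
$$\langle v,\hat\theta_t\rangle=-\phi_t(s)\,s\sqrt{g/3}\,\sum_b\max_{i\text{ in group }b}|Y_i|\le-\tfrac17\phi_t(s)\,s\,g^{3/2}.$$
Here $\phi_t(s)>0$ by (ii). We also have $g\ge c_1G/3$ and
$$sG^{3/2}=\sqrt k\,G^{\delta/a}T^\gamma. \tag{9}$$
For small $c_0$, condition (ii) now yields $U_t(v)<0=U_t(0)$. By induction the agent never pulls $v$. It loses $1$ in each of $|\mathcal T|-g\ge|\mathcal T|/2$ rounds. ∎

### C.2 Proof of Theorem 5.1

Take $\mathcal T=[T/2,T)$ and $s=0.6h_T$. For $t\in\mathcal T$ we have $0.7h_T\le h_t\le h_T$. So $\psi_t$ is the identity on $[-s,s]$ and $\psi_t(2s)=0$, which gives (i) and $\phi_t(s)=2$. Moreover, $0.6\kappa\ge k^{-1/a}$ and $G(0.6\kappa)\ge k^{a/(3+\delta)}$. Lemma C.2 therefore applies.

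If the truncation is one-sided, the choices in stage 2 are unchanged. In stage 3, a spike of sign $\varsigma$ contributes as before, and a spike of sign $-\varsigma$ contributes zero instead of a positive amount. The same bound follows. ∎

## D Proof of Theorem 5.2

Let $B=\sqrt k\,p^{\delta/(3a)}T^\gamma=\sqrt p\,\kappa_*T^\gamma$. The condition on $T$ gives $B\le\sqrt{T/k}$ and $T\ge k^2p^{1/3}$. We must produce regret at least $cB\sqrt{kT}/\log T$.

Let $s_0=(1+T/4)^{-1/2}$ and $s_j=2^js_0$. Let $J$ be the largest index with $s_J\le B/\sqrt p$. Since $T\ge4k^2$,
$$k^{-1/a}T^\gamma\ge\sqrt k\,s_0. \tag{10}$$
Together with $\kappa_*\ge k^{-1/a}$ and $B\le\sqrt T$, this gives $1\le J\le\log_2T$.

Write $m_t(j)=\psi_t(s_j)/s_j$, and fix a small absolute constant $c_2\le1/16$. Each time $t\in[T/2,T)$ has exactly one of the following types.

- **Type A:** $\beta_t\ge c_2Bm_t(0)/J$. At all other times $m_t(0)>0$.
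- **Type B$_j$:** not type A, and $j<J$ is the least index with $m_t(j)-m_t(j+1)\ge m_t(0)/(2J)$.
- **Type C:** not type A, and there is no such index. Then $m_t(J)\ge m_t(0)/2$.

Either type A or type C occurs at least $T/6$ times, or some type B$_j$ occurs at least $T/(6J)$ times. Let $\mathcal T$ be the corresponding set of times. It depends only on the rule.

**Type A: the radius is too large.** Let $\theta=e_1$, with no noise. Force $e_1$ for $T/4$ rounds, so that each whitened reward equals $s_0e_1$. Until this direction is pulled again,
$$U_t(e_1)\le\max\{m_t(0),0\}+\beta_ts_0. \tag{11}$$
At the times in $\mathcal T$, offer $\{\Delta e_1,e_2,\dots,e_k\}$ with $\Delta=c_2B\sqrt{k/T}/(2J)\le1$. By (11),
$$U_t(\Delta e_1)\le\beta_t\big(\tfrac12\sqrt{k/T}+s_0\big)<\beta_t\sqrt{k/T}.$$
Some other arm has been pulled at most $T/(2k-2)$ times. Its estimate is zero, so its index is at least $\beta_t\sqrt{k/T}$. Hence $\Delta e_1$ is never chosen, and $R_T\ge\Delta T/6$.

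**Type B$_j$: the influence function bends early.** Write $s=s_j=\kappa T^\gamma$, so that $\kappa\le\kappa_*$. For $t\in\mathcal T$ we have $m_t(i)\ge m_t(0)/2>0$ for all $i\le j$, and
$$\phi_t(s)=2\big(m_t(j)-m_t(j+1)\big)\ge\frac{m_t(0)}J>\frac{\beta_t}{c_2B}. \tag{12}$$

*Suppose first that $\kappa\ge k^{-1/a}$.* Then $G(\kappa)\ge p^{1/3}$ and $|\mathcal T|\ge2k$. Condition (i) of Lemma C.2 follows from (10), and condition (ii) follows from (12) if $c_2\le c_0$. With probability at least $0.9$,
$$R_T\ge\frac{T}{12J}\ge\frac{B\sqrt{kT}}{12J}.$$

*Suppose next that $\kappa<k^{-1/a}$.* Take $w_1,\dots,w_n$ and $v$ from Lemma C.1, on the first $3n$ coordinates. Set
$$N=\Big\lfloor \frac T{2n}\Big\rfloor,\qquad H=s\sqrt{6n(1+N)},\qquad \mu=\frac{B}{8\sqrt{kT}}=\frac18\Big(\frac{p^{1/3}}T\Big)^{\delta/a},\qquad \theta=\mu\sum_bw_b+\frac v2 .$$
Then $\|\theta\|\le1$ and $1\le H\le s\sqrt{6T}\le\sqrt6\,(T/k)^{1/a}$. The noise is $H-\mu$ with probability $\mu/H$, and $-\mu$ otherwise. It has mean zero, and $\mathbb E|\eta|^a\le2\mu H^\delta\le1$.

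Force each $w_b$ for $N$ rounds, and offer $\{0,v\}$ at the times in $\mathcal T$. Each forced reward is $0$ or $H$, and a reward $H$ whitens to $s\sqrt{6n}\,w_b$. The expected number of such rewards is at least $T\mu/(4H)\ge c\sqrt k$. With probability at least $0.9$ there are at least $T\mu/(8H)$ of them. Then, while $v$ is unpulled, (7) gives
$$\langle v,\hat\theta_t\rangle\le-\frac{T\mu}{8H}\,\phi_t(s)\,s\sqrt{n/3}\le-c\,\phi_t(s)B .$$
By (12), $U_t(v)<0$ if $c_2$ is small. So $v$ is never chosen, and again $R_T\ge T/(12J)$.

**Type C: one outlier gets through.** Choose $q\ge p/3$ coordinates, excluding the first, on which $\Lambda$ has a common value $\lambda$. Let $v$ be their normalized indicator, and let $\theta=e_1$. Set
$$N=\lceil T/k\rceil\ge\lambda,\qquad \rho=s_J\sqrt q\in[B/4,B],\qquad H=\rho\sqrt{\lambda+N}.$$
The noise is $H$ or $-H$ with probability $H^{-a}/2$ each, and zero otherwise. Note that $H^{a}\asymp Tp^{\delta/3}$.

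Force $e_1$ for $T/4$ rounds and $v$ for $N$ rounds. With probability at least $c/(kp^{\delta/3})\ge p^{-2}$, these rounds contain exactly one spike, and it equals $-H$ and falls on $v$. On this event, for $t\in\mathcal T$ and while the data are unchanged, (11) gives $U_t(e_1)\le2m_t(0)$. Moreover,
$$U_t(v)=\frac{\beta_t-m_t(J)\rho}{\sqrt{\lambda+N}}\le-\frac{m_t(0)B}{16\sqrt{2N}} .$$
At the times in $\mathcal T$, offer $\{0,\Delta e_1+v/2\}$ with $\Delta=B/(100\sqrt N)$. By subadditivity the second arm has negative index, so it is never chosen. Hence $R_T\ge\Delta T/6\ge cB\sqrt{kT}$. ∎

## E Proof of Theorem 5.3

**The algorithm.** Put $\zeta=\frac{1+\delta}{1+3\delta}$, so that $\max\{\frac12,2\gamma\}<\zeta<1$. Let $D_{rr}$ be the $r$-th singular value of the parameter $\Theta^*$.

LOTUS begins with $T_0=\lceil5d^{(1+2\delta)/\delta}r^{a/(2\delta)}D_{rr}^{-a/\delta}\rceil$ exploration rounds and then runs batches of lengths $m=2,4,8,\dots$. Each batch opens with
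$$\min\big\{m,\ (d^{2+4\delta}r^{a}D_{rr}^{-2a})^{1/(1+3\delta)}m^\zeta\big\}$$
exploration rounds. Let $n_e$ count all exploration samples so far, and let $d'=d+\log(2m/\epsilon)$. On these samples LOTUS fits $\hat\Theta$ by Huber regression, with robustification parameter of order $(n_e/d')^{1/a}$ and nuclear penalty $\lambda\asymp d^{-1}(d'/n_e)^{\delta/a}$.

For the rest of the batch it runs LowTO in the singular bases $[\hat U,\hat U_\perp]$, $[\hat V,\hat V_\perp]$ of $\hat\Theta$. It uses (1) with $\epsilon$ replaced by $\epsilon/(2m)$, and $S_\perp\asymp rd^2D_{rr}^{-2}(d'/n_e)^{2\delta/a}$. All earlier observations enter $M_t$ and $\hat\theta_t$, and $t$ counts them. We allow any deterministic SVD routine.

**Conventions.** Write $A\lessapprox A'$ if $A\le d^{C}A'$ for all large $d$, with $C$ depending only on $\delta$. Let $T$ be the last round of the first batch of length at least $d^K$. Call a batch *long* if $m\ge T^{1/4}$. We take $K_0$ so large that each of the finitely many factors $d^C$ below is dominated by the relevant power of $m$. In each batch, $\theta$ denotes $\Theta^*$ written in that batch's coordinates.

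**The instance.** Let $\Theta^*=r^{-1/2}\operatorname{diag}(I_r,0)$, so that $\|\theta\|=1$. Every arm set contains $\mathcal E=\{\pm\frac1{8d}\}^{d\times d}$, and exploration is uniform on $\mathcal E$. This distribution is sub-Gaussian with covariance $I/(64p)$, as LOTUS requires. Arms in $\mathcal E$ have mean at most $1/8$.

Every arm set also contains an *anchored* arm $\theta/2+z$, with $z\perp\theta$ and $\|z\|\le1/2$. Its mean is $1/2$. Until the last exploration phase ends, $z=0$. Noise occurs only in Step 3, and at most $p$ of its values are nonzero.

**Step 1: in long batches, LowTO avoids $\mathcal E$.** In a long batch, $m^\zeta\le n_e\lessapprox m^\zeta$. By the matrix Chernoff bound [Tro12], the empirical covariance of the exploration samples is at least $I/(128p)$, except with probability $pe^{-n_e/(8p)}$. We assume this for all long batches, which has probability $1-o(1)$. In particular,
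$$M_t\succeq \frac{m^\zeta}{128p}\,I. \tag{13}$$

Exploration is noiseless, so $\|\hat\Theta\|_{\rm nuc}\le\|\Theta^*\|_{\rm nuc}=\sqrt r$. All residuals therefore lie in the quadratic part of the Huber loss. Let $e=\|\hat\Theta-\Theta^*\|_F$. Comparing objective values gives $e^2/(256p)\le\lambda\sqrt d\,e$, and hence $e\lessapprox m^{-\delta/(1+3\delta)}$.

By the Eckart–Young theorem, $\|\hat U_\perp^\top\Theta^*\|_F\le2e$ and $\|\Theta^*\hat V_\perp\|_F\le2e$. Since $\Theta^*=r\Theta^*\Theta^{*\top}\Theta^*$, it follows that $\|\theta_{k+1:p}\|\le4\sqrt r\,e^2$. Consequently,
$$\|\theta\|_\Lambda+\sqrt{\lambda_\perp}S_\perp\lessapprox m^{\frac{1-\delta}{2+6\delta}}.$$
This exponent is smaller than $\gamma$ because $0<\delta<1$. For large $d$ we thus have
$$1/\log d\le\kappa\le1,\qquad t^\gamma\le\beta_t\le d\,t^\gamma\log d. \tag{14}$$

Write $u_j=M_t^{-1/2}x_j$. By (13), $\|u_j\|=o(1)$, so noiseless rewards are never truncated. Therefore
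$$M_t^{1/2}(\hat\theta_t-\theta)=-M_t^{-1/2}\Lambda\theta+\sum_{j:\eta_j\ne0}\big(\psi_t(u_jy_j)-u_j\langle x_j,\theta\rangle\big). \tag{15}$$
Its norm is at most $\|\theta\|_\Lambda+p(\sqrt p\,h_t+1)\lessapprox m^\gamma$. Using (13), (14) and $\gamma<\zeta/2$, we obtain
$$|U_t(x)-\langle x,\theta\rangle|\le0.1\qquad\text{for all }\|x\|\le1. \tag{16}$$
So LowTO prefers any anchored arm to all of $\mathcal E$. We can force an anchored arm by offering it together with $\mathcal E$.

**Step 2: making $M_t$ scalar on a subspace.** When the last exploration phase ends, $t\ge T/2$. The number of earlier pulls other than $\theta/2$ is $\lessapprox T^\zeta$. Hence
$$M_t=\Lambda+m_0\theta\theta^\top+R,\qquad m_0\ge T/10,\qquad R\succeq0,\qquad \|R\|\lessapprox T^\zeta .$$
The exploration samples also give $T^\zeta\lessapprox\|R\|$.

Let $P=I-\theta\theta^\top$ and $q=\lceil4\|R\|\rceil$. Force the anchored arm with $z=-2PR\theta/q$ for $q$ rounds. This cancels the block of $R$ between $\theta$ and $\theta^\perp$, and leaves a block of norm at most $q$ on $\theta^\perp$.

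A forced pair $\theta/2\pm z$ adds $2zz^\top+\theta\theta^\top/2$ to $M_t$. Using $2q$ such pairs along each eigenvector of the remaining block, raise that block to $qP$. After $O(pq)=o(T)$ rounds,
$$M_t=\Lambda+qP+m_0'\theta\theta^\top,\qquad m_0'\ge T/10 .$$
Put $\mu=1+q$. Then $M_tx=\mu x$ for all $x$ in $E=\{x:x_{k+1:p}=0,\ x\perp\theta\}$.

**Step 3: planting the spikes.** Let $s=0.6h_T$ and $G=G(0.6\kappa)$. By (14), $k^{a/(3+\delta)}\le G=o(k)$. Choose $g$, the vectors $f_i,w_b,v$ and the groups as in Lemma C.2. This time, place the vectors on the $2r(d-r)\ge k/2$ coordinates of the two off-diagonal blocks.

These vectors are orthogonal to the top-left block of $\theta$, which is within $4e$ of $\theta_{1:k}$. So there is a rotation of $\mathbb R^k$, within $O(e)\le d^{-2}$ of the identity, that maps them into $E$. Denote their images by $f_i',w_b',v'$.

Take $\chi=1/2$, and let $(\alpha',\alpha)$ be the first column of $\Gamma_{1/2}^{-1/2}$. Choose an even $N$ with $T/16\le nN\le T/8$, and define $H$ and $\pi_0$ by the formulas in Lemma C.2. For each $i$, force each of the two arms $\theta/2\pm\sqrt{\mu/N}f_i'$ exactly $N/2$ times. Use the noise of Lemma C.2, switched off within a group after that group's first spike. The moment bound (8) still holds for small $c_1$. Each group has a spike with probability at least $1-1/e$, so with probability $1-o(1)$ at least $g/2$ groups have one.

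Suppose that the spike of group $b$ occurs on the arm $\theta/2+z_j$. Write $\eta_jz_j=H\sqrt{\mu/N}\,\varsigma f_i'$ with $\varsigma=\pm1$. Force $2\mu$ noiseless pairs $\theta/2\pm(\varsigma f_i'-w_b')/\sqrt8$. Then $M_t$ acts as $\mu\Gamma_{1/2}$ on the plane with basis $(\varsigma f_i',w_b')$. Doing this for every group with a spike takes $o(T)$ rounds.

The spike of group $b$ now whitens to
$$u_jy_j=s\sqrt{6g}\Big(w_b'+\frac{\alpha'}\alpha\varsigma f_i'\Big)+\frac{\eta_j}2M_t^{-1/2}\theta+\frac{u_j}2 .$$
The second term has norm $O(H/\sqrt T)=O(s\sqrt{g/n})=o(s)$, and the third also has norm $o(s)$. Replacing $w_b',f_i'$ by $w_b,f_i$ changes the first term by $o(s)$. The entries of its $f_i$ part are $O(s\sqrt{g/n})=o(s)$.

Since $0.7h_T\le h_t\le h_T$, truncation deletes exactly the $g$ entries that are close to $2s$. The inner product of $v'$ with this spike's summand in (15) is therefore
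$$-2s\sqrt{g/3}+o(s)\le-s\sqrt g .$$
The vector $v'$ is orthogonal to $\theta$, and it satisfies $M_tv'=\mu v'$ and $\Lambda v'=v'$. So (15), (9) and (14) give
$$\sqrt\mu\,\langle v',\hat\theta_t\rangle\le-\tfrac12sg^{3/2}\le-c\,k^{\frac12+\frac\delta{3+\delta}}T^\gamma\le-2\beta_T. \tag{17}$$
The last inequality uses $k\ge d^{1+\nu}$ and $\nu>\nu_\delta$. Further noiseless pulls of $\theta/2$ only increase the coefficient of $\theta\theta^\top$ in $M_t$, so they preserve (16) and (17).

**Step 4: the regret.** At least $T/4$ rounds remain. In each of them, offer $\mathcal E$, the arm $\theta/2$, and the arm
$$x^*=\Big(\frac12+\Delta\Big)\theta+\frac{v'}2,\qquad \Delta=\frac{T^\gamma}{8\sqrt\mu}=o(1).$$
By subadditivity, (14), (16) and (17),
$$U_t(x^*)-U_t(\theta/2)\le\Delta\,U_t(\theta)+\tfrac12U_t(v')\le1.1\Delta-\frac{\beta_T}{2\sqrt\mu}<0 .$$
The agent therefore pulls $\theta/2$ in all these rounds. Since $\mu\lessapprox T^\zeta$,
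$$R_T\ge\frac{\Delta T}4\ge d^{-C_\delta}T^{1+\gamma-\zeta/2}=d^{-C_\delta}\,T^{\frac1{1+\delta}+\frac\delta{1+3\delta}}. \qquad ∎$$
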